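\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{Def}{Definition}

\newcommand{\pr}{\operatorname{P}}

\title{Fiducial Posteriors by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The fiducial of a simple model is a Bayesian posterior whenever all values
of the Monte Carlo variable carry the prior to the same law. This theorem of
Taraldsen and Lindqvist is here proved from one equality between the measures
of two sets. The equality holds for each fixed value of the Monte Carlo
variable, and its average is the equation that defines the posterior. No
densities and no intermediate conditional laws are needed. The prior may be
improper, and the spaces are arbitrary measurable spaces.
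\end{abstract}

\tableofcontents

\section{Introduction}

A fiducial posterior is a distribution that can be reached both by the
argument of \citet{Fisher30} and by Bayesian conditioning.
\citet{Lindley58} showed that, among smooth one-dimensional models, only
transformed location models have one. \citet{Fraser61} showed that a group
model has one, with right Haar measure as the prior.
\citet[Theorem~1]{TL15} found a sufficient condition that covers both
situations and requires no group: the law of the data, for a fixed value of
the Monte Carlo variable, should be the same for all such values.

Their proof is the only earlier proof of the general statement known to me.
It follows the traditional reading of the fiducial argument, in which the
Monte Carlo variable keeps its law after the data are seen
\citep[Section~3]{Dawid20}. They establish this property by a lemma on joint
densities, and pass to the posterior by conditioning in two stages.

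The proof given here holds the Monte Carlo variable fixed instead. The data
are then a relabeling of the parameter, and the theorem is just the definition
of a law. Averaging gives the general case. The statement is
Theorem~\ref{thMain}, and the proof in Section~\ref{sIdentity} depends only on
Section~\ref{sFidPost}.

\section{Fiducial posteriors}
\label{sFidPost}

The setting is that of \citet{TL10,TL15}. Random elements are measurable
functions on a $\sigma$-finite measure space $(\Omega,\mathcal{E},\pr)$.
A random element $Z$ has values in a measurable space $\Omega_Z$. Its law is
$\pr_Z(A)=\pr(Z\in A)$, and $Z$ is called $\sigma$-finite when $\pr_Z$ is.
The parameter $\Theta$ is $\sigma$-finite, its law $\pi=\pr_\Theta$ is the
prior, and $T$ denotes the data. Throughout, $A\subset\Omega_T$ and
$B\subset\Omega_\Theta$ are measurable sets.

\begin{Def}[Posterior]
\label{defPost}
Let $T$ be $\sigma$-finite. A posterior is a family of probability measures
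$\pr_\Theta^t$ on $\Omega_\Theta$ such that, for all $A$ and $B$, the function
$t\mapsto\pr_\Theta^t(B)$ is measurable and
\begin{equation}
\label{eqPost}
\pr(T\in A,\ \Theta\in B)=\int_A \pr_\Theta^t(B)\,\pr_T(dt).
\end{equation}
\end{Def}

Equation~\eqref{eqPost} determines $\pr_\Theta^t(B)$ for $\pr_T$-almost all
$t$, and one speaks of \emph{the} posterior in this usual sense. To say that
the posterior is well defined includes the claim that $T$ is $\sigma$-finite.

\begin{Def}[Fiducial]
\label{defFid}
A conventional fiducial model $(U,\tau)$ for $T$ consists of a Monte Carlo
variable $U$ and a measurable map
$\tau:\Omega_U\times\Omega_\Theta\to\Omega_T$ such that
\begin{equation}
\label{eqModel}
(U,\Theta)\sim\nu\otimes\pi,
\qquad
(T,\Theta)\sim(\tau(U,\Theta),\Theta),
\end{equation}
where $\nu$ is a probability measure. The model is simple if, for all $u$ and
$t$, the equation $\tau(u,\theta)=t$ has exactly one solution $\theta^t(u)$,
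measurable as a function of $(u,t)$. The fiducial is then
\begin{equation}
\label{eqFid}
F^t(B)=\nu\{u\mid\theta^t(u)\in B\}.
\end{equation}
\end{Def}

The relations~\eqref{eqModel} say that, given $\Theta=\theta$, the variable
$U$ has the fixed law $\nu$ and $T$ has the law of $\tau(U,\theta)$.

Measurability of the solution is tacit in \citet{TL15}. Their proof uses it
when the point mass at $\theta^t(u)$ serves as the conditional law of $\Theta$
given $(U,T)=(u,t)$. It is automatic on standard Borel spaces: there every
measurable bijection has a measurable inverse
\citep[Corollary~15.2]{Kechris95}, and this applies to
$(u,\theta)\mapsto(u,\tau(u,\theta))$. On general spaces it has to be part of
the definition, since the theorem is otherwise false
(Section~\ref{ssMeasurable}).

\begin{theo}[{\citealp[Theorem~1]{TL15}}]
\label{thMain}
Let $(U,\tau)$ be a conventional and simple fiducial model for $T$. Suppose
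that $\tau(u,\Theta)$ has the same law $\mu$ for every $u$. Then $T$ is
$\sigma$-finite with law $\mu$, and the fiducial $F^t$ is the posterior.
\end{theo}

The same method gives the companion result on posterior sampling, in which the
model need not be simple.

\begin{theo}[{\citealp[Theorem~2]{TL15}}]
\label{thSampling}
Let $(U,\tau)$ be a conventional fiducial model for a $\sigma$-finite $T$.
Suppose that $\tau(u,\Theta)\sim w(t,u)\,\mu(dt)$ for every $u$, where $\mu$
is $\sigma$-finite and $w$ is jointly measurable. Let $Q_u^t$ be the
conditional law of $\Theta$ given $\tau(u,\Theta)=t$, understood to be
measurable in $(u,t)$. Then $m(t)=\int w(t,u)\,\nu(du)$ is positive and finite
for $\pr_T$-almost all $t$. A posterior sample is obtained by drawing $u$ from
$m(t)^{-1}w(t,u)\,\nu(du)$ and then drawing $\theta$ from $Q_u^t$.
\end{theo}

Both proofs are in Section~\ref{sIdentity}. The examples that come first are
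not used there.

\section{Examples}
\label{sExamples}

\subsection{Finite models}
\label{ssFinite}

Let all the spaces be finite and let the prior be uniform. In a simple model
each map $\tau(u,\cdot)$ is given by a permutation matrix $M_u$, and the matrix
of sampling probabilities is $\sum_u\nu\{u\}M_u$. This matrix is doubly
stochastic, so Bayes' formula transposes it. The fiducial argument inverts each
$M_u$. Theorem~\ref{thMain} is here the identity
\[
\Bigl(\sum_u\nu\{u\}\,M_u\Bigr)^{\mathsf T}=\sum_u\nu\{u\}\,M_u^{-1},
\]
which holds term by term. The general proof also works term by term.

\subsection{Location and group models}
\label{ssGroup}

Let $\tau(u,\theta)=\theta u$ be the product in a second countable locally
compact group, and let $\pi$ be a right Haar measure. Right multiplication by
$u$ maps $B\cap Au^{-1}$ onto $A\cap Bu$, so
\[
\pi(B\cap Au^{-1})=\pi(A\cap Bu).
\]
The $\nu$-average of the left side is $\pr(T\in A,\ \Theta\in B)$, and that of
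the right side is $\int_A\nu\{u\mid tu^{-1}\in B\}\,\pi(dt)$. Hence
$\pr_T=\pi$, and the posterior is the law of $tu^{-1}$ with $u$ drawn from
$\nu$. This is Fraser's result. The additive group of real numbers gives the
location model, for any Monte Carlo law.

\subsection{A solution that is not jointly measurable}
\label{ssMeasurable}

The measurability in Definition~\ref{defFid} cannot be dropped, or even
weakened to measurability in $u$ and $t$ separately. Put
\[
J=\{\ldots,-2,-1,0\}\cup\bigl([0,1]\times\{1,2,\ldots\}\bigr).
\]
Let $\Omega_\Theta=\Omega_T$ consist of the points of $\{0,1\}^J$ with at most
countably many ones, with the $\sigma$-field generated by the coordinates.
A measurable subset of $\{0,1\}^J$ depends on countably many coordinates, so it
meets $\Omega_\Theta$ unless it is empty. Fair coin tossing therefore induces a
probability measure $\pi$ on $\Omega_\Theta$. Let $\nu$ be uniform on $[0,1]$,
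and let $\tau(u,\cdot)$ move the digits one step to the right along the line
\[
\ldots,\ -2,\ -1,\ 0,\ (u,1),\ (u,2),\ \ldots
\]
while leaving the other digits in place.

The map $\tau$ is jointly measurable, since each of its coordinates depends
only on at most two fixed digits of $\theta$ and on whether $u$ equals one
fixed number. Each $\tau(u,\cdot)$ permutes the coordinates, so it preserves
$\pi$ and has a measurable inverse. For fixed $t$, all digits $t_{(u,n)}$
vanish when $u$ is outside a countable set. Outside this set $\theta^t(u)$ does
not depend on $u$, and its digit at position $0$ is zero. Thus
$u\mapsto\theta^t(u)$ is measurable, and $B=\{\theta\mid\theta_0=1\}$ has
$F^t(B)=0$ for all $t$. Since $\pi(B)=1/2$, the fiducial
violates~\eqref{eqPost} with $A=\Omega_T$.

\section{A fundamental identity}
\label{sIdentity}

The only tool is Tonelli's theorem \citep[Sections~34--36]{Halmos50}: a
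nonnegative measurable function on a product of two $\sigma$-finite measure
spaces has measurable partial integrals, and both iterated integrals equal its
integral under the product measure. Theorem~\ref{thMain} needs this for
indicator functions only. In particular, the model~\eqref{eqModel} reads
\begin{equation}
\label{eqJoint}
\pr(T\in A,\ \Theta\in B)
=\int\pi\{\theta\in B\mid\tau(u,\theta)\in A\}\,\nu(du).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thMain}]
For each fixed $u$,
\begin{equation}
\label{eqKey}
\pi\{\theta\in B\mid\tau(u,\theta)\in A\}
=\mu\{t\in A\mid\theta^t(u)\in B\},
\end{equation}
because the first set is the preimage of the second under $\tau(u,\cdot)$, and
$\mu$ is the law of $\tau(u,\Theta)$. Taking $A=\Omega_T$, and letting $B$ run
through a countable cover of $\Omega_\Theta$ by sets of finite prior measure,
shows that $\mu$ is $\sigma$-finite.

Integrate~\eqref{eqKey} with respect to $\nu$. By~\eqref{eqJoint} on the left
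and Tonelli's theorem on the right,
\[
\pr(T\in A,\ \Theta\in B)
=\int_A\nu\{u\mid\theta^t(u)\in B\}\,\mu(dt)
=\int_A F^t(B)\,\mu(dt),
\]
with a measurable integrand. The choice $B=\Omega_\Theta$ gives $\pr_T=\mu$,
so this is the defining equation~\eqref{eqPost} of the posterior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thSampling}]
The place of~\eqref{eqKey} is taken by the definition of $Q_u^t$,
\[
\pi\{\theta\in B\mid\tau(u,\theta)\in A\}=\int_A Q_u^t(B)\,w(t,u)\,\mu(dt).
\]
Integration with respect to $\nu$ gives
\[
\pr(T\in A,\ \Theta\in B)
=\int_A\Bigl[\int Q_u^t(B)\,w(t,u)\,\nu(du)\Bigr]\mu(dt).
\]
The choice $B=\Omega_\Theta$ gives $\pr_T(dt)=m(t)\,\mu(dt)$. Since $T$ is
$\sigma$-finite, $m$ is finite $\mu$-almost everywhere. The set $\{m=0\}$ is
$\pr_T$-null, and the bracket vanishes on it. The bracket divided by $m(t)$
therefore satisfies~\eqref{eqPost}, with any fixed probability measure used
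where $m(t)$ is $0$ or $\infty$. It is the law of the sample described in the
theorem.
\end{proof}

\section{Closing remarks}
\label{sClosing}

The proof of Theorem~\ref{thMain} by \citet{TL15} has four steps. It computes
the joint density of $(U,T)$ from a lemma, and reads off the conditional law of
$U$ given $T$. It then invokes the rule for composing conditional laws on a
$\sigma$-finite space, and finally identifies the conditional law of $\Theta$
given $(U,T)$. The present proof shares with theirs an interchange of
integrals and the observation that $\mu$ inherits $\sigma$-finiteness from the
prior. The saving comes from applying the interchange to the law of
$(T,\Theta)$, where it gives the conclusion at once. The lemma is replaced
by~\eqref{eqKey}, and the other three steps disappear. No result on
conditioning is used, not even the Radon--Nikodym theorem, and the existence of
a regular posterior is obtained along the way.

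The ingredients have earlier sources. The view of a Monte Carlo value as an
invertible map from parameters to data belongs to the functional models of
\citet{DawidStone82}; see also \citet[Section~5]{Dawid20}. It is well known
that Bayesian inversion of an invertible map is ordinary inversion
\citep[Remark~2.9]{Parzygnat24}, and that it is transposition for a doubly
stochastic matrix and a uniform prior \citep[see][]{ParzygnatFullwood22}.
Checking a candidate against the equation that defines a posterior is a
standard technique. For groups, a closely related result is the identification
of pivotal and right Haar predictive distributions by
\citet{EatonSudderth99}. What is offered here is the reduction of the general
theorem to~\eqref{eqKey}, together with the example in
Section~\ref{ssMeasurable}.

The proof uses slightly less than the theorem assumes. It is enough that
$\tau(u,\Theta)\sim\mu$ for $\nu$-almost all $u$. It is also enough that
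$\theta^t(u)$ is a measurable function of $(u,t)$ with
$\theta^{\tau(u,\theta)}(u)=\theta$, so the fiducial equation need not be
solvable for every $u$ and $t$.

\end{document}
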